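\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\def\EE{{\mathbb E}}
\def\RR{{\mathbb R}}
\def\kl{\mathrm{KL}}
\newcommand{\set}[1]{\mathcal{#1}}

\title{\LARGE \bf A Short Proof of the Regret Lower Bound\\ in Deterministic Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the problem-specific regret lower bound of Tranos and Proutiere for Markov Decision Processes (MDPs) with deterministic transitions. The bound is the value of a linear program with navigation and information constraints, and we build a feasible point by counting the sub-optimal cycles that the learner completes. The navigation constraints then hold by construction. The information constraints follow from the pigeonhole principle and one application of Jensen's inequality. The proof covers every communicating deterministic MDP, including those with overlapping cycles or several optimal ones.
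\end{abstract}

\section{INTRODUCTION}

A learner that controls an unknown system must occasionally take actions that look inferior, in order to confirm that they are. Regret measures the reward lost in this way. Problem-specific lower bounds say how much of this loss is unavoidable on a given system.

For Markov Decision Processes (MDPs) with deterministic transitions and unknown rewards, Tranos and Proutiere \cite[Theorem 1]{tp} showed that the regret of a uniformly good policy is asymptotically at least $C(\phi)\log T$. The constant $C(\phi)$ is the cost of the cheapest exploration rates that rule out every confusing model and form a flow on the transition graph. In this work we give a simpler proof of their theorem.

\subsection{Related Work}
Bounds of this type originate with Lai and Robbins \cite{lr} for bandits. They were extended to ergodic MDPs and controlled Markov chains in \cite{bk}, \cite{gl}, and \cite{ok}.

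The proof in \cite{tp} imports a regret decomposition from \cite{bk} and an information inequality from \cite{gms}. It applies the latter to a threshold event, whose probability is estimated under both models. The outcome is an inequality for expected visit counts, and the passage from these to a feasible point of the program is left implicit. This passage needs an argument. The counts divided by $\log T$ diverge on the optimal cycle, discarding those coordinates can break flow conservation, and the objective can have coefficients of both signs.

Boone and Maillard \cite{bm} prove a lower bound for all communicating MDPs and recover the deterministic case in their Section 6.4. Their proof, built for that larger setting, uses the Bellman equations, shows that all optimal regions are visited more than logarithmically often, and obtains the navigation constraints through contracted MDPs called minors.

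Several ideas that we use are known. Splitting a walk into cycles is classical. Cycles drive the algorithm of \cite{ortner}, and \cite{tp} splits the trajectory in this way when it specializes its theorem to disjoint cycles. Adding the losses under two models, and taking a limit point of normalized counts, are standard for bandits \cite[Chapters 16 and 25]{ls}. The use of counts in place of events is advocated in \cite{gms}. Our inequality \eqref{eq:jensen} is a form of the Bretagnolle--Huber inequality \cite{bh}, with a weaker constant that lets us prove it on the spot.

\subsection{Contributions}
Our contribution is the proof, which makes two simplifications.

First, we pass to the limit in the counts of sub-optimal \emph{cycles} instead of state-action pairs. Each such cycle has a positive cost and is itself a flow, so none of the three difficulties above arises. No Bellman equation or contraction is needed.

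Second, we replace the test event by a deterministic fact. With $S$ states, any $S$ consecutive steps include one that is sub-optimal for the true model or for the confusing one. Jensen's inequality turns this into the information constraint, without data processing, tail estimates, or any study of how often optimal states are visited.

The proof occupies Sections \ref{sec:cycles} and \ref{sec:main} and relies on no cited result. Sections \ref{sec:disjoint} and \ref{sec:examples} contain only consequences.

\section{PROBLEM FORMULATION}

We recall the setting of \cite{tp} and then establish what we need about cycles.

\subsection{Deterministic Markov Decision Processes}

A Deterministic MDP (DMDP) $\phi$ has a set $\set{S}$ of $S$ states and a finite nonempty action set $\set{A}(s)$ at each state. Each pair $e=(s,a)$ leads to one next state $f(e)$, so we regard it as an edge from $s$ to $f(e)$. We write $E$ for the set of edges. As in \cite[Section III]{tp}, the DMDP is \emph{communicating}, meaning that this graph is strongly connected.

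Using the edge $e$ yields a reward, drawn independently of the past, with density $q_\phi(\cdot|e)$ and mean $r_\phi(e)$. The densities belong to a one-parameter exponential family. The graph is known, and $\Phi_D$ denotes the set of DMDPs on it.

A policy $\pi$ chooses each action from the observed history, possibly at random. From the initial state $s_1$, it generates edges $e_1,e_2,\dots$ and rewards $Y_1,Y_2,\dots$. Its value and regret are
\begin{align*}
V_T^\pi(s_1) &= \EE^\pi_{\phi|s_1}\Big[\sum_{t=1}^T r_\phi(e_t)\Big],\\
R_T^\pi(s_1,\phi) &= V_T^\star(s_1)-V_T^\pi(s_1),
\end{align*}
where $V^\star_T=\sup_\pi V_T^\pi$. Its gain is $\lim_T V_T^\pi(s_1)/T$, and $g^\star_\phi$ is the maximal gain. We denote by $\Pi^\star(\phi)$ the set of stationary deterministic policies with gain $g_\phi^\star$ from every state.

\subsection{Graphs and Cycles}\label{sec:cycles}

For a walk $W$, let $|W|$ be its length and $\chi_W(e)$ the number of times it uses $e$. By a \emph{cycle} we always mean a simple cycle. The finite set of cycles is $\set{C}$, and $g_\phi(C)$ is the average of $r_\phi$ over the edges of $C$.

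The first time a walk revisits a state, it closes a cycle. Cut this cycle out, and repeat until no state is revisited. If $C$ is cut out $M(C)$ times, then
\begin{align}\label{eq:cut}
\chi_W=\sum_{C\in\set{C}}M(C)\,\chi_C+\chi_P,\qquad |P|<S.
\end{align}
The remaining path $P$ has the same endpoints as $W$, so it is empty when $W$ is closed.

By \eqref{eq:cut}, the mean rewards along any walk of length $T$ sum to at most $T\max_C g_\phi(C)+O(1)$. Conversely, let $\pi_C$ be a stationary deterministic policy that takes a shortest path to $C$ and then follows $C$ forever. Its value is $Tg_\phi(C)+O(1)$ from every state. Hence
\begin{align}\label{eq:value}
g^\star_\phi=\max_{C\in\set{C}}g_\phi(C),\qquad V^\star_T(s_1)=Tg_\phi^\star+O(1).
\end{align}

Define the \emph{cost} of a walk by
\begin{align*}
\delta_\phi(W)=\sum_{e\in E}\chi_W(e)\,(g_\phi^\star-r_\phi(e)).
\end{align*}
It is nonnegative on cycles by \eqref{eq:value}, and so on all closed walks by \eqref{eq:cut}. A cycle $C$ is \emph{optimal} if its cost is zero, and then $\pi_C\in\Pi^\star(\phi)$.

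Let $C_\phi^\star$ be the set of edges that lie on an optimal cycle. When the optimal cycle is unique, as the notation of \cite{tp} presumes, $C^\star_\phi$ is that cycle. In general it is the set of optimal pairs of \cite{bm}.

\begin{proposition}\label{prop:cycle}
If $\Pi^\star(\phi)\cap\Pi^\star(\psi)=\emptyset$, then no cycle is contained in $C^\star_\phi\cap C^\star_\psi$.
\end{proposition}

\begin{proof}
It suffices to show that a cycle $C\subseteq C_\phi^\star$ is optimal for $\phi$. The same then holds for $\psi$, so a cycle $C$ in the intersection would give $\pi_C\in\Pi^\star(\phi)\cap\Pi^\star(\psi)$.

This fact, familiar from max-plus algebra, is immediate when the optimal cycle is unique. In general, write $C=(c_1,\dots,c_k)$ and complete each edge $c_i$ to an optimal cycle by a return path $W_i$. The concatenation $W=W_k\cdots W_1$ is a closed walk, and $\delta_\phi(C)+\delta_\phi(W)=0$. Both terms are nonnegative, so $\delta_\phi(C)=0$.
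\end{proof}

\section{REGRET LOWER BOUND FOR DETERMINISTIC MARKOV DECISION PROCESSES}\label{sec:main}

The theorem requires two definitions from \cite{tp}. Let $N_T(e)$ be the number of times $t\le T$ with $e_t=e$.

\begin{definition}\label{def:good}
A policy $\pi$ is \emph{uniformly good} if $\EE^\pi_{\phi|s_1}[N_T(e)]=o(T^\alpha)$ whenever $\phi\in\Phi_D$, $s_1\in\set{S}$, $e\notin C^\star_\phi$, and $\alpha>0$.
\end{definition}

Write $\phi\ll\psi$ if each reward law of $\phi$ is absolutely continuous with respect to the corresponding law of $\psi$. In that case, let $\kl_{\phi|\psi}(e)$ be the Kullback--Leibler divergence of $q_\phi(\cdot|e)$ with respect to $q_\psi(\cdot|e)$. This divergence and the mean rewards are finite, which is all we use about the exponential family.

\begin{definition}\label{def:conf}
The set $\Delta(\phi)$ of \emph{confusing} models consists of the $\psi\in\Phi_D$ with $\phi\ll\psi$ such that
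\begin{align*}
(i)&\ \ \Pi^\star(\phi)\cap\Pi^\star(\psi)=\emptyset,\\
(ii)&\ \ \kl_{\phi|\psi}(e)=0\ \text{ for all } e\in C^\star_\phi.
\end{align*}
\end{definition}

Fixing the graph loses no generality. If $\Phi_D$ included other graphs, uniform goodness would be a stronger hypothesis, while absolute continuity of the models would still force $\psi$ to have the transitions of $\phi$.

\begin{theorem}[{\cite[Theorem 1]{tp}}]\label{thm:main}
For every uniformly good policy $\pi$, every $\phi\in\Phi_D$, and every $s_1\in\set{S}$,
\begin{align}\label{eq:bound}
\liminf_{T\to\infty}\frac{R_T^\pi(s_1,\phi)}{\log T}\ge C(\phi).
\end{align}
Here $C(\phi)$ is the infimum of
\begin{align}\label{eq:obj}
\sum_{e\in E}\eta(e)\,(g^\star_\phi-r_\phi(e))
\end{align}
over the $\eta\in\RR_+^E$ that satisfy the information constraints
\begin{align}\label{eq:info}
\sum_{e\notin C^\star_\phi}\eta(e)\,\kl_{\phi|\psi}(e)\ge1,\quad\forall\psi\in\Delta(\phi),
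\end{align}
and the navigation constraints
\begin{align}\label{eq:navi}
\sum_{a\in\set{A}(s)}\eta(s,a)=\sum_{e:\,f(e)=s}\eta(e),\quad\forall s\in\set{S}.
\end{align}
\end{theorem}

\begin{proof}
We drop $\pi$ and $s_1$ from the notation. Let $L$ be the left-hand side of \eqref{eq:bound}. We may assume $L<\infty$, and we construct a feasible $\eta$ whose objective equals $L$.

\smallskip
\noindent\textbf{Objective and navigation constraints.}
Apply \eqref{eq:cut} to the trajectory $W=(e_1,\dots,e_T)$, for which $\chi_W=N_T$. Let $\set{C}^-$ be the set of cycles with $\delta_\phi(C)>0$, and put $m_T(C)=\EE_\phi[M(C)]/\log T$ for $C\in\set{C}^-$. By \eqref{eq:value}, the regret is $\EE_\phi[\delta_\phi(W)]+O(1)$. Optimal cycles cost nothing and stay inside $C^\star_\phi$, so
\begin{align}
\frac{R_T(\phi)}{\log T}&=\sum_{C\in\set{C}^-}m_T(C)\,\delta_\phi(C)+o(1),\label{eq:regret}\\
\frac{\EE_\phi[N_T(e)]}{\log T}&=\sum_{C\in\set{C}^-}m_T(C)\,\chi_C(e)+o(1),\label{eq:counts}
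\end{align}
the latter for every $e\notin C_\phi^\star$.

Take horizons $T\to\infty$ along which \eqref{eq:regret} tends to $L$. The costs in \eqref{eq:regret} are positive, so the nonnegative vectors $m_T$ are bounded along these horizons. Pass to a subsequence on which $m_T\to m$, and set
\begin{align}\label{eq:eta}
\eta=\sum_{C\in\set{C}^-}m(C)\,\chi_C.
\end{align}
A cycle leaves each state as often as it enters it, so $\eta$ satisfies \eqref{eq:navi}. Its objective \eqref{eq:obj} is $\sum_{C\in\set{C}^-} m(C)\delta_\phi(C)=L$.

\smallskip
\noindent\textbf{Information constraints.}
Fix $\psi\in\Delta(\phi)$. Let $U_\phi$ be the number of times $t\le T$ with $e_t\notin C^\star_\phi$, and define $U_\psi$ likewise. Any $S$ consecutive edges of the trajectory revisit a state, and so contain a cycle. By $(i)$ and Proposition \ref{prop:cycle}, every trajectory therefore satisfies
\begin{align}\label{eq:pigeon}
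U_\phi+U_\psi\ge\lfloor T/S\rfloor.
\end{align}

Let $Z=\prod_{t=1}^T q_\psi(Y_t|e_t)/q_\phi(Y_t|e_t)$. This is the likelihood ratio of the history, since the policy contributes the same factors under both models. Thus $\EE_\phi[ZF]\le\EE_\psi[F]$ for every function $F\ge0$ of the history, and in particular $\EE_\phi[Z]\le1$. Conditioning the $t$-th term of $\log Z$ on $e_t$ and using $(ii)$ gives
\begin{align*}
K_T:=-\EE_\phi[\log Z]=\sum_{e\notin C^\star_\phi}\EE_\phi[N_T(e)]\,\kl_{\phi|\psi}(e).
\end{align*}

Both $1$ and $Z$ are at least $Z\exp(-Z)$, so \eqref{eq:pigeon} implies
\begin{align*}
U_\phi+ZU_\psi\ge\lfloor T/S\rfloor\exp(\log Z-Z).
\end{align*}
Taking expectations under $\phi$ and applying Jensen's inequality, we get
\begin{align}\label{eq:jensen}
\EE_\phi[U_\phi]+\EE_\psi[U_\psi]\ge\lfloor T/S\rfloor\exp(-K_T-1).
\end{align}
As $\pi$ is uniformly good, the left-hand side is $o(T^\alpha)$ for every $\alpha>0$. Hence $\liminf_T K_T/\log T\ge1$. Along our subsequence, which does not depend on $\psi$, \eqref{eq:counts} shows that $K_T/\log T$ tends to the left-hand side of \eqref{eq:info}. So $\eta$ is feasible, and $C(\phi)\le L$.
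\end{proof}

The weights in \eqref{eq:eta} describe how the policy explores: along the chosen horizons, it completes each sub-optimal cycle $C$ about $m(C)\log T$ times in expectation. The proof compares $\phi$ with only one model at a time. It therefore remains valid if $\Phi_D$ is replaced by any subclass in Definitions \ref{def:good} and \ref{def:conf} and in the theorem.

\section{REGRET LOWER BOUNDS FOR DISJOINT CYCLES}\label{sec:disjoint}

When no two cycles share an edge, each weight $m(C)$ can be bounded separately. For $C\in\set{C}^-$, let
\begin{align*}
I(C)=\inf\Big\{\sum_{e\in C}\kl_{\phi|\psi}(e):\ \phi\ll\psi,\ g_\psi(C)>g_\phi^\star\Big\},
\end{align*}
where $\psi$ ranges over $\Phi_D$ and $\inf\emptyset=\infty$.

\begin{theorem}\label{thm:disjoint}
If the cycles are pairwise edge-disjoint, then every uniformly good policy $\pi$ satisfies
\begin{align*}
\liminf_{T\to\infty}\frac{R_T^\pi(s_1,\phi)}{\log T}\ge\sum_{C\in\set{C}^-}\frac{\delta_\phi(C)}{I(C)}.
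\end{align*}
\end{theorem}

\begin{proof}
Assume $L<\infty$, and take $m$ and $\eta$ from \eqref{eq:eta}. Let $\psi$ be as in the definition of $I(C)$, and reset its reward laws outside $C$ to those of $\phi$. By disjointness, $\psi$ now agrees with $\phi$ on $C^\star_\phi$ and has $C$ as its only optimal cycle. A policy in $\Pi^\star(\psi)$ ends up following $C$, so it is not in $\Pi^\star(\phi)$. Thus $\psi\in\Delta(\phi)$, and \eqref{eq:info} reads $m(C)\sum_{e\in C}\kl_{\phi|\psi}(e)\ge1$. It follows that $m(C)\ge1/I(C)$, and we substitute this in $L=\sum_C m(C)\delta_\phi(C)$.
\end{proof}

When the means range over an open interval, continuity of the divergence shows that $I(C)$ is at most the same infimum taken under the condition $g_\psi(C)=g^\star_\phi$. This yields the bound of \cite[Theorem 2]{tp}.

\section{EXAMPLES}\label{sec:examples}

We briefly revisit the two problems of \cite[Section V]{tp}.

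\subsection{Deterministic Line Search}
Here $n+1$ states lie on a line, with one edge in each direction between neighbors. There are $n$ disjoint cycles $C_i$, each of length two. Put $d_i=g_\phi^\star-g_\phi(C_i)$. Theorem \ref{thm:disjoint} gives the constant $\sum_{i:d_i>0}2d_i/I(C_i)$. For Gaussian rewards of variance $\sigma^2$, it is cheapest to raise both means of $C_i$ equally. Then $I(C_i)=d_i^2/\sigma^2$, and the constant is $\sum_{i:d_i>0}2\sigma^2/d_i$.

\subsection{State-dependent Rewards}
Suppose that every state has a self-loop and that the means range over an open interval. Consider the subclass in which the reward law of an edge depends only on the state it enters, so that $g^\star_\phi=\max_s r_\phi(s)$. Writing $\eta(s)$ for the flow into $s$, the objective is $\sum_s\eta(s)(g_\phi^\star-r_\phi(s))$.

Raising the mean of one sub-optimal state $s$ to $x>g^\star_\phi$ produces a confusing model. Hence $\eta(s)\kl(r_\phi(s),x)\ge1$, where the divergence is written in terms of the means. Letting $x\downarrow g^\star_\phi$ gives the constant of \cite{lr}:
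\begin{align*}
C(\phi)\ge\sum_{s:\,r_\phi(s)<g^\star_\phi}\frac{g^\star_\phi-r_\phi(s)}{\kl(r_\phi(s),g^\star_\phi)}.
\end{align*}

\section{CONCLUDING REMARKS}
We derived the lower bound of \cite{tp} from the fact that a walk of $S$ steps contains a cycle. Used once, this fact expresses the regret as a positive combination of cycle counts, up to a bounded term, and these counts supply the flow. Used again, it shows that no trajectory is nearly optimal for both the true model and a confusing one, which gives the information constraints. Both uses depend on deterministic transitions, so the argument does not replace that of \cite{bm} for general communicating MDPs.

\end{document}
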